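# Inverse Reinforcement Learning via Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the reward functions that the apprenticeship learning algorithm of Abbeel and Ng (2004) computes on its way to a policy. These rewards come with no guarantee, and we show that the algorithm's two versions treat them very differently. Suppose the expert is optimal for some reward and the initial policy is not. Then the normalized weights of the projection version converge to a reward for which the expert is optimal. If that reward is unique, they recover it even from sampled demonstrations, up to an error proportional to the sampling error. The max-margin version can match the expert exactly and still leave the reward undetermined. We also find how many calls to a reinforcement learning subroutine any algorithm needs to produce a unit reward for which the expert is $\epsilon$-optimal. With $k$ features, feature expectations within unit distance of the expert's, and an initial policy that is worse by $\Delta$, the answer is asymptotically $\epsilon^{-2}\log\min\{k,\Delta^{-2}\}$. The projection method, suitably started, attains this bound, including its constant.

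## 1. Introduction

An expert's demonstrations in a Markov decision process (MDP) can be put to two uses. In apprenticeship learning, we look for a policy that does as well as the expert. In inverse reinforcement learning (Ng & Russell, 2000), we look for a reward that explains the expert. Consider highway driving: the first task is to drive like a given person, and the second is to say how that person weighs collisions against leaving the road.

Abbeel and Ng (2004) solve the first task by repeatedly guessing a reward and optimizing it. They give a max-margin method and a simpler projection method, prove the same guarantee for both, and make no claim about the guesses. Yet they remark that the weights found in their driving experiments look sensible. In this paper, we ask where those weights go as the algorithm runs.

Later analyses have concentrated on the policy. The projection method is the Frank-Wolfe algorithm (Zahavy et al., 2020), and in this setting it is also von Neumann's algorithm (Epelman & Freund, 2000). The max-margin method is its fully corrective version (Pang, 2014; Zahavy et al., 2021). An optimal expert lies on the boundary of the feasible set, where Frank-Wolfe is known to zigzag slowly (Canon & Cullum, 1968). These results concern the *length* of the weight vector, which tends to zero. We show that during the zigzag its *direction* solves the inverse problem, and that full correction can destroy this property.

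A number of methods address the inverse problem directly, and each must avoid the zero reward, which explains every expert. Some restrict the weights to a convex set such as the simplex (Syed & Schapire, 2008; Kitaoka & Eto, 2023). Others impose a margin (Ratliff et al., 2006) or regularize by entropy (Ziebart et al., 2008; Schlaginhaufen & Kamgarpour, 2026). We require only that the weights have unit length.

The closest earlier result for this formulation comes from another literature. The modified perceptron of Blum et al. (1998; see also Dunagan & Vempala, 2008) starts at random and finds a unit vector that satisfies a feasible homogeneous system to within $\epsilon$, in $O(\epsilon^{-2}\log k)$ steps. Our upper bounds build on its idea of tracking the component along a true solution while the vector shrinks. We also prove a matching lower bound for all randomized algorithms; to our knowledge, the logarithm was not known to be necessary. Since matching the expert takes only $\epsilon^{-2}$ calls, explaining an expert is strictly more expensive than imitating one.

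## 2. Preliminaries

An MDP\R is an MDP without a reward. We take its states and actions to be finite, with discount $\gamma\in(0,1)$ and features $\phi:S\to[0,1]^k$. A policy $\pi$ has **feature expectations** $\mu(\pi)=E[\sum_t\gamma^t\phi(s_t)\mid\pi]$, and its value under the reward $w\cdot\phi$ is $w\cdot\mu(\pi)$. The set $M$ of all feature expectations is the convex hull of those of the deterministic stationary policies. Norms are Euclidean and logarithms are natural.

We assume that $M$ has nonempty interior, so that no nonzero reward makes all policies tie. (Otherwise, one works in the affine hull of $M$ and projects any estimates onto it.) An **RL call** takes $w$ and returns $\mu(\pi)$ for a deterministic stationary policy maximizing $w\cdot\mu(\pi)$.

Let $\mu_E\in M$ be the expert's feature expectations. The **gap** of a unit vector $u$ is

$$G(u)=\max_{\mu\in M}u\cdot(\mu-\mu_E)\ge0 .$$

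The expert is optimal for $u$ exactly when $G(u)=0$, and its demonstrations cannot distinguish two such rewards. We scale the true weights $w^*$ to unit length, and call the expert optimal if $G(w^*)=0$.

We say that $w^*$ is **$\sigma$-identifiable** if $k\ge2$, the expert is optimal, and

$$\{\mu_E+x:\ x\cdot w^*=0,\ \|x\|\le\sigma\}\subseteq M .$$

This holds for some $\sigma>0$ exactly when $\mu_E$ is in the relative interior of a facet with normal $w^*$, that is, when $w^*$ is the only unit vector with zero gap.

The algorithm receives an estimate $\hat\mu_E$, with error $\rho=\|\hat\mu_E-\mu_E\|$. We let $B$ bound the distance from any point of $M$ to $\mu_E$ and to $\hat\mu_E$. For empirical estimates we may take $B=\sqrt k/(1-\gamma)$. If the features indicate the cells of a partition, we may take $B=\sqrt2/(1-\gamma)$.

The algorithm also receives an initial policy, with feature expectations $\mu^{(0)}$. The expert's **advantage** over it is

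$$\Delta=w^*\cdot(\mu_E-\mu^{(0)}).$$

For an optimal expert, $\Delta>0$ whenever the initial policy gives every action positive probability. Indeed, if such a policy were optimal, then every action at every reachable state would be optimal, and all policies would tie.

To give examples, we will simply list points. Any finite $V\subset[-4,4]^k$ is, up to translation, the set of feature expectations of the deterministic policies of an MDP\R. Take $\gamma=8/9$, and give the start state one action for each $v\in V$, leading to an absorbing state with features $\frac12\mathbf 1+v/8$.

## 3. Algorithm

Written in terms of its weights, the projection method of Abbeel and Ng is as follows.

1. Set $w_1=\hat\mu_E-\mu^{(0)}$ and $i=1$.
2. Set $t_i=\|w_i\|$. Stop if $t_i$ is at most the tolerance. Otherwise set $u_i=w_i/t_i$.
3. Make an RL call with $u_i$, obtaining $\mu^{(i)}$. Set $v_i=\mu^{(i)}-\hat\mu_E$ and $g_i=u_i\cdot v_i$.
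4. Let $w_{i+1}$ be the shortest vector on the line through $w_i$ and $-v_i$:
$$w_{i+1}=(1-\alpha_i)w_i-\alpha_iv_i,\qquad \alpha_i=\frac{w_i\cdot(w_i+v_i)}{\|w_i+v_i\|^2}.\tag{1}$$
5. Increase $i$ and return to step 2.

The current mixed policy has feature expectations $\hat\mu_E-w_i$. Unless stated otherwise, the tolerance is zero. Our only addition is to record $g_i$. Since $|G(u_i)-g_i|\le\rho$, this number certifies the quality of $u_i$ at no extra cost.

The max-margin method replaces step 4 by taking $w_{i+1}$ to be the shortest vector in the convex hull of $\hat\mu_E-\mu^{(0)},\dots,\hat\mu_E-\mu^{(i)}$.

Let us see why the difference matters. With exact data and an optimal expert, $w^*\cdot v_i\le0$, so Eq. (1) gives

$$w^*\cdot w_{n+1}\ \ge\ \Delta\prod_{i\le n}(1-\alpha_i).$$

The product is the probability that the mixture still assigns to the initial policy. Thus the projection method retains a component along $w^*$. When the gap is large compared with $t_i$, the length of $w_i$ shrinks faster than this component, and $u_i$ turns toward $w^*$. The max-margin method may discard the initial policy, and the component with it.

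### 3.1. Two other starts

We call step 1 the **standard start**. If we want only a reward with gap $\epsilon$, we may begin from other vectors. The **short start** rescales the standard $w_1$ to length $\epsilon$. The **random start** draws $w_1$ uniformly from the sphere of radius $\epsilon$, and needs no initial policy. With the random start, the method is a close relative of the algorithm of Blum et al. (1998).

## 4. Theoretical results

Our first result says that the unmodified projection method performs inverse reinforcement learning.

**Theorem 1.** *Let an MDP\R and an optimal expert be given, with $\rho=0$ and $\Delta>0$. With the standard start, one of the following holds.*

*(a) The projection method stops after $n$ RL calls, with $\mu^{(n)}=\mu_E$ and $G(u_n)=0$.*

*(b) It never stops, and $u_n$ converges to a unit vector $u_\infty$ with $G(u_\infty)=0$. Moreover, $\|u_n-u_\infty\|$ and $t_n$ are both $\Theta(n^{-1/2})$.*

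The constants in (b) depend on the instance. The next result has explicit constants, and allows both sampling error and a suboptimal expert.

**Theorem 2.** *Let an MDP\R, a starting vector $w_1$, and $\epsilon,\delta>0$ be given, and suppose that*

$$\max_{\mu\in M}w^*\cdot(\mu-\hat\mu_E)\ \le\ \delta\ \le\ \frac{(w^*\cdot w_1)\,\epsilon^2}{2(t_1+\epsilon)^2}.\tag{2}$$

*Then the projection method reaches an iteration with $g_i\le\epsilon$, and hence $G(u_i)\le\epsilon+\rho$, for some*

$$i\le1+\frac{2\log(\epsilon/\delta)}{\log(1+\epsilon^2/B^2)} .$$

*No tolerance smaller than $\delta$ stops it earlier.*

The left inequality of (2) holds if $G(w^*)+\rho\le\delta$. For $\rho=0$ and $\epsilon\le B$, the right inequality allows the following values. (For $\rho>0$, replace $\Delta$ by $\Delta-\rho$.)

| Start | $\delta$ | Iteration bound as $\epsilon/B\to0$ |
|---|---|---|
| standard | $\Delta\epsilon^2/(8B^2)$ | $2(B/\epsilon)^2\log(8B^2/(\Delta\epsilon))$ |
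| short | $\Delta\epsilon/(8B)$ | $2(B/\epsilon)^2\log(8B/\Delta)$ |
| random | $\epsilon/(24\sqrt k)$ | $(B/\epsilon)^2\log(576k)$ |

For $k\ge3$, the last row holds with probability above $1/3$. This is because $w^*\cdot u_1$ is symmetric with density at most $\sqrt{k/(2\pi)}$, and it need only exceed $1/(3\sqrt k)$.

Theorem 2 concerns the best iterate. When the reward is identifiable, every sufficiently late iterate is close to the truth, whether $\hat\mu_E$ falls inside $M$ or outside it.

**Theorem 3.** *Let $w^*$ be $\sigma$-identifiable, let $\Delta>0$, and let RL calls return vertices of $M$. Suppose that $\rho\le10^{-4}\Delta\sigma^2/B^2$. Then, with the standard start, the projection method never stops, and*

$$\|u_n-w^*\|\le\frac C\sigma\Big(\frac B{\sqrt n}+\rho\Big)\qquad\text{for all }n\ge C\,\frac{B^2}{\sigma^2}\log\frac{2B^2}{\sigma\Delta},$$

*where $C$ is an absolute constant.*

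With $m$ demonstrations, $\rho$ is of order $m^{-1/2}$ (Abbeel & Ng, 2004, Eq. 19). The weights therefore estimate the true reward at that rate.

We next ask whether an algorithm designed for the inverse problem could do better. A **black-box algorithm** is given $\mu_E$ and $\mu^{(0)}$, makes adaptive and possibly randomized RL calls, and outputs a unit vector $u$.

**Theorem 4.** *Let $0<\epsilon\le1/10$, $\Delta>0$ and $k\ge3$ be given. Define*

$$a=\max\Big\{\Delta,\ \frac{9\log^2k}{\epsilon^4\sqrt k}\Big\},\qquad N=\Big\lfloor\frac{2\log(1/a)}{\epsilon^2(1+5\epsilon)^2}\Big\rfloor,$$

*and suppose $N\ge1$. There is a distribution over instances with $k$ features, $B=1+2\epsilon$, advantage at least $\Delta$, an $(\epsilon/2)$-identifiable reward, and RL calls returning vertices, for which every black-box algorithm satisfies the following.*

*(a) If it makes fewer than $N$ calls, then $G(u)>\epsilon$ with probability at least $1-1/k$.*

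*(b) If it makes at most $N/2$ calls, then $|u\cdot w^*|\le2\sqrt a$ with probability at least $1-1/k$.*

Appendix A contains the proofs of all four theorems.

To compare the bounds, consider instances with $B=1$, an optimal expert, and advantage at least $\Delta$. Let $n^*$ be the least number of calls with which a black-box algorithm achieves $G(u)\le\epsilon$ with probability at least $1/3$ on every such instance. Put $K=\min\{k,\Delta^{-2}\}$. As $\epsilon\to0$ and $\log K/\log(1/\epsilon)\to\infty$,

$$n^*=(1+o(1))\,\frac{\log K}{\epsilon^2}.\tag{3}$$

The upper bound comes from the last two rows of the table. For the lower bound, apply Theorem 4 with parameters $\epsilon/(1-2\epsilon)$ and $2\Delta$, and scale the instance by $1-2\epsilon$. In this limit, $2\log(1/a)\ge(1-o(1))\log K$.

When $k\ge\Delta^{-2}$, the first row shows that the *unmodified* projection method attains (3). Part (b) of Theorem 4 also shows that the waiting time in Theorem 3 is optimal up to a constant factor when $\Delta\le\sigma\le B/50$ and $k$ is large enough.

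By contrast, with exact data $t_n\le B/\sqrt n$, so matching the expert needs no logarithm. Abbeel and Ng's original bound was of order $(B/\epsilon)^2\log(B/\epsilon)$, and Zahavy et al. (2020) removed its logarithm. In high dimension, with $\Delta=\epsilon$, that original expression is exactly the order of the inverse problem.

## 5. Examples

The following calculations show that Theorems 1–3 fail for the max-margin method. In both, $\hat\mu_E=\mu_E=0$.

### 5.1. Matching the expert without finding the reward

For $s\in\{-1,1\}$, take the five points

$$\mu^{(0)}=(-4,-4,0),\qquad \pm(4,0,0),\qquad \pm(0,1,s).$$

The last four span a facet centered at the expert. So the reward is identifiable, with $w^*=(0,1,-s)/\sqrt2$ and $\Delta=2\sqrt2$.

The max-margin method first uses $u_1\propto(1,1,0)$ and receives $(4,0,0)$. It then uses $u_2\propto(-1,2,0)$ and receives $(-4,0,0)$. An even mixture of these matches the expert, so it stops with $t_3=0$. No ties occur.

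The whole run is the same for both values of $s$, although the two true rewards are orthogonal. For one of the two instances, a unit vector $(x,y,z)$ has gap at least $\max\{4|x|,|y|+|z|\}\ge4/\sqrt{17}$. So no processing of the run can find a good reward for both. By Theorem 1, the projection method converges to the correct reward in each.

### 5.2. An expert at a vertex

The difference persists when the expert is the unique optimum of a reward. For $k\ge4$, pad with zeros the vectors

$$v_0=\mu^{(0)}=(-4,0,-1),\qquad v_1=(2,4,0),\qquad v_2=(-4,-4,0).$$

For $3\le i\le k-1$, write the shortest vector in the convex hull of $v_1,\dots,v_{i-1}$ as $-t_iu_i$, with $t_i>0$ and $\|u_i\|=1$. Set $v_i=u_i+e_{i+1}$, where $e_j$ is the $j$th coordinate vector. The vectors $v_0,\dots,v_{k-1}$ are linearly independent, so together with $0$ they are the vertices of a simplex $M$. The expert is optimal for $w^*=e_3$, with $\Delta=1$ and $B=6$. It is uniquely optimal for rewards arbitrarily close to $e_3$.

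We claim that the max-margin method receives $v_1,\dots,v_{k-1}$ in order. Its first two directions are $(4,0,1)/\sqrt{17}$ and $(31,-50,14)/\sqrt{3657}$. They give $v_1$ and $v_2$ the respective values $8/\sqrt{17}$ and $76/\sqrt{3657}$. Both exceed 1, while the other vertices have value at most 1.

For $i\ge3$, we have $u_i\cdot e_3=0$ and $u_i\cdot v_j\le-t_i$ for $1\le j<i$. Since $v_0=2v_1+2v_2-e_3$, also $u_i\cdot v_0\le-4t_i$. Hence $u_i$ is the method's $i$th direction. Finally, $u_i\cdot v_i=1$, and for $j>i$ we have $u_i\cdot v_j=u_i\cdot u_j<1$, because $u_j\cdot v_i<0$ forces $u_j\ne u_i$. This proves the claim.

Thus the first $k-1$ max-margin rewards all have gap at least 1. By Theorem 2, the projection method finds one with gap at most $1/100$ in a number of iterations independent of $k$.

## 6. Discussion and Conclusions

We studied the intermediate rewards of apprenticeship learning. For an optimal expert, those of the projection method converge to an explanation of the expert, and in high dimension the method finds an approximate explanation with asymptotically the fewest RL calls possible. The max-margin method has neither property.

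These guarantees have limits. Without identifiability, the limit is one of many valid explanations. A small gap is informative only relative to the spread of values under that reward. The lower bound concerns black-box access and large $k$; when $k$ is small compared with $(B/\epsilon)^2$, cutting-plane methods can use fewer calls. Finally, Theorem 1 uses the finiteness of the MDP, and we do not know whether the weights converge when $M$ is an arbitrary convex body.

## A. Proofs of Theorems

We begin with a single iteration. We drop the index $i$ and use a prime for $i+1$. Define

$$p=\|v-gu\|\le B,\qquad L=\|w+v\|=\sqrt{(t+g)^2+p^2}.$$

**Lemma 5.** *If $t,L>0$, then*

$$\alpha=\frac{t(t+g)}{L^2},\qquad1-\alpha=\frac{\|v\|^2+gt}{L^2},\qquad t'=\frac{tp}L\le t,\qquad w'\cdot v=-t'^2 .\tag{4}$$

*Whenever the denominators are nonzero,*

$$1-\alpha=\frac{t'^2+gt}{t^2+gt},\qquad\frac1{t'^2}=\frac1{t^2}+\frac{(1+g/t)^2}{p^2}.\tag{5}$$

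*If $g\ge\epsilon\ge0$, then $0<\alpha\le1$ and*

$$1-\alpha\ge\Big(\frac{t'+\epsilon}{t+\epsilon}\Big)^2.\tag{6}$$

*Proof.* The first three identities follow from Eq. (1) and $t'^2=t^2-\alpha^2L^2$. Since $w'$ is the shortest vector on the line through $w$ and $-v$, we have $w'\cdot w=-w'\cdot v=t'^2$. Expanding $w'\cdot w$ gives the first identity in (5), and $t'=tp/L$ gives the second.

For (6), put $\theta=t/(t+\epsilon)$ and $x=t'/t$. By (5), $\alpha\le\theta(1-x^2)$. Convexity of the square then gives $1-\alpha\ge1-\theta+\theta x^2\ge(1-\theta+\theta x)^2$. □

The next lemma is a variable-step form of the perceptron cycling theorem (Block & Levin, 1970).

**Lemma 6.** *For every finite set $V$ of nonzero vectors in $\mathbb R^k$, there is a constant $C_V$ with the following property. Let $\eta>0$, and suppose that for $\ell\le i<n$,*

$$y_{i+1}=y_i-\beta_iv_i,\qquad\beta_i\ge0,\qquad v_i\in V,\qquad y_{i+1}\cdot v_i\ge-\eta .$$

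*Then $\|y_n\|^2\le\|y_\ell\|^2+C_V^2\eta^2$.*

*Proof.* Let $F$ range over the intersections of hyperplanes $v^\perp$ with $v\in V$, including $F=\mathbb R^k$. Let $P_F$ be the orthogonal projection onto $F$. Let $\kappa$ be the least nonzero value of $\|P_Fv\|$, and let $b=\max_V\|v\|$. Define $c_0=0$ and $c_{j+1}=(c_j^2+2(1+bc_j)^2/\kappa^2)^{1/2}$, and set

$$\Phi(y)=\max_F\big(\|P_Fy\|^2+\eta^2c_{\operatorname{codim}F}^2\big).$$

Take $y$ on the segment from $y_i$ to $y_{i+1}$, and write $v=v_i$. Then $y\cdot v\ge-\eta$. Let $F$, of codimension $j$, attain the maximum at $y$. Comparing $F$ with $\mathbb R^k$ gives $\|y-P_Fy\|\le\eta c_j$, so

$$P_Fy\cdot v\ge-\eta(1+bc_j).$$

If $P_Fv\ne0$, comparing $F$ with $F\cap v^\perp$ gives

$$(P_Fy\cdot v)^2\ge\|P_Fv\|^2\eta^2(c_{j+1}^2-c_j^2)\ge2\eta^2(1+bc_j)^2 .$$

Together these force $P_Fy\cdot v>0$. If $P_Fv=0$, then $P_Fy\cdot v=0$.

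So every term attaining the maximum has nonpositive derivative in the direction $-v$, and $\Phi$ is nonincreasing along the path. Since $\|y\|^2\le\Phi(y)\le\|y\|^2+\eta^2c_k^2$, we may take $C_V=c_k$. □

**Proof of Theorem 1.** We have $g_i=G(u_i)\ge0$ and $w^*\cdot v_i\le0$. Thus $\alpha_i\in(0,1]$ and $w^*\cdot w_{i+1}\ge(1-\alpha_i)\,w^*\cdot w_i$. By (4), $\alpha_i=1$ only if $v_i=0$, which gives case (a).

Otherwise $w^*\cdot w_i>0$ for all $i$, so the method never stops. Each $v_i$ lies in the finite set $V$ of nonzero vectors $\mu(\pi)-\mu_E$ with $\pi$ deterministic and stationary. By (5), $t_i\le B/\sqrt i$. Define $y_i=w_i/\prod_{j<i}(1-\alpha_j)$. For some $\beta_i>0$,

$$y_{i+1}=y_i-\beta_iv_i,\qquad y_{i+1}\cdot v_i=-t_{i+1}\|y_{i+1}\|,\qquad\|y_i\|\ge w^*\cdot y_i\ge\Delta .\tag{7}$$

We first show that the $y_i$ are bounded. Choose $\ell$ with $C_Vt_\ell\le1/2$, and let $Y_n=\max_{\ell\le j\le n}\|y_j\|$. Lemma 6 with $\eta=t_\ell Y_n$ gives $Y_n^2\le\|y_\ell\|^2+Y_n^2/4$. Hence $Y=\sup_i\|y_i\|$ is finite.

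Next, let $d_i$ be the distance from $y_i$ to the cone $\mathcal N=\{z:z\cdot v\le0\text{ for all }v\in V\}$. By Hoffman (1952), there is $h\in(0,B]$ with $\max_{v\in V}(v\cdot y)_+\ge h\operatorname{dist}(y,\mathcal N)$ for every $y$. So $v_i\cdot y_i\ge hd_i$.

As in Agmon (1954), let $\tilde y_i$ be the projection of $y_i$ onto the halfspace $\{z:z\cdot v_i\le0\}$, which contains $\mathcal N$. Then

$$\operatorname{dist}(\tilde y_i,\mathcal N)^2\le d_i^2-(v_i\cdot y_i)^2/\|v_i\|^2\le(1-h^2/B^2)\,d_i^2 .$$

By (7), $\|y_{i+1}-\tilde y_i\|\le t_{i+1}Y/\|v_i\|$. Therefore, for some $q<1$,

$$d_{i+1}\le qd_i+O(t_{i+1}).\tag{8}$$

It follows that $d_i\to0$, and so $g_i\le Bd_i/\Delta\to0$. Thus $p_i^2=\|v_i\|^2-g_i^2$ is eventually bounded away from zero, and $t_{i+1}/t_i\to1$ by (4). Dividing (8) by $t_{i+1}$ now gives $d_i=O(t_i)$, and hence $g_i=O(t_i)$. By (5), the increments of $t_i^{-2}$ are bounded. So $t_i=\Theta(i^{-1/2})$.

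For any $\ell$, let $z$ be the point of $\mathcal N$ nearest to $y_\ell$. For $i\ge\ell$ we have $(y_{i+1}-z)\cdot v_i\ge-t_\ell Y$. Applying Lemma 6 to the sequence $y_i-z$ gives

$$\|y_n-z\|\le d_\ell+C_VYt_\ell=O(t_\ell)\qquad\text{for all }n\ge\ell .$$

So $y_n$ converges to some $y_\infty\in\mathcal N$, with error $O(t_n)$. By (7), $y_\infty\ne0$. Thus $u_\infty=y_\infty/\|y_\infty\|$ has zero gap, and $\|u_n-u_\infty\|=O(t_n)$.

Finally, $u_i\cdot v_i\ge0$ and $V$ is finite, so $u_\infty\cdot v_i=0$ for all large $i$. Since $u_{i+1}\cdot v_i=-t_{i+1}$, we get $\|u_{i+1}-u_\infty\|\ge t_{i+1}/B$. □

**Proof of Theorem 2.** Note that $t_1\ge w^*\cdot w_1\ge\delta$. Suppose $g_1,\dots,g_n>\epsilon$, and write $t=t_{n+1}$ and $r_i=\delta+w^*\cdot w_i$. Since $w^*\cdot v_i\le\delta$, we have $r_{i+1}\ge(1-\alpha_i)r_i$. Multiplying the inequalities (6) and using (2),

$$\delta+t\ \ge\ r_{n+1}\ \ge\ (w^*\cdot w_1)\Big(\frac{t+\epsilon}{t_1+\epsilon}\Big)^2\ \ge\ 2\delta\Big(\frac{t+\epsilon}\epsilon\Big)^2 .$$

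Hence $t\ge\delta(t+\epsilon)^2/\epsilon^2$. This implies both $t\ge\delta$ and $(t+\epsilon)/t\le\epsilon/\delta$.

On the other hand, (5) gives $1+\epsilon^2/t_{i+1}^2\ge(1+\epsilon^2/B^2)(1+\epsilon^2/t_i^2)$ for $i\le n$. Therefore

$$(1+\epsilon^2/B^2)^n\le1+\epsilon^2/t^2\le(\epsilon/\delta)^2 .$$

Taking logarithms bounds $n$ as claimed. □

**Proof of Theorem 3.** Write $c_i=w^*\cdot u_i$ and $s_i=\sqrt{1-c_i^2}$. Since $\Delta,\sigma\le B$, we have $\rho\le10^{-4}\sigma$ and $\rho B\le10^{-4}\sigma^2$. We maintain by induction that $w^*\cdot w_i>0$ and $\hat\mu_E-w_i\in M$. Both hold for $i=1$.

At any such iteration,

$$w^*\cdot v\le\rho,\qquad g\ge\sigma s-\rho,\qquad\|v\|\ge\sigma-\rho .\tag{9}$$

To see this, let $x=\mu^{(i)}-\mu_E$. Optimality of the expert gives $w^*\cdot x\le0$, and identifiability gives $u\cdot x\ge\sigma s$. These prove the first two claims. They also give $\sigma s\le u\cdot x\le s\|x\|$, which proves the third when $s>0$. When $s=0$, $\mu^{(i)}$ is a vertex of the optimal facet, so it lies outside the open disc of radius $\sigma$ around $\mu_E$.

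By (9), $v\ne-w$, so $L>0$. Since $\hat\mu_E-w\in M$, we have $t+g\ge0$ and $\alpha\ge0$. By (4) and (9),

$$1-\alpha\ge\frac{\|v\|^2-\rho B}{L^2}\ge\frac{\|v\|^2}{2(\|v\|+t)^2}>0 .\tag{10}$$

So $\hat\mu_E-w'\in M$. Also, $1+g/t\ge1/2$ when $t\ge2\rho$, so (5) gives

$$t_i\le\max\{2\rho,\ 2B/\sqrt i\}.\tag{11}$$

*First phase.* Let $\ell$ be the first index with $t_\ell\le\sigma/10$. Put $r_i=\rho+w^*\cdot w_i$, so that $r_1\ge\Delta$ and $r_{i+1}\ge(1-\alpha_i)r_i$. While $t'>\sigma/10$, Eq. (5) gives $1-\alpha\ge(t'^2-\rho B)/(t^2-\rho B)$. Hence

$$r_i\ge\frac{\Delta t_i^2}{2B^2}>\rho\qquad(i<\ell).$$

This maintains the induction, and (11) gives $\ell\le1+400B^2/\sigma^2$.

In step $\ell-1$ we have $t\|v\|/(t+\|v\|)\ge\sigma/12$. So (10) gives $r_\ell\ge\Delta\sigma^2/(576B^2)$, a bound that also holds if $\ell=1$. Subtracting $\rho$ and dividing by $t_\ell$, we obtain

$$c_\ell\ge c_*:=\frac{\Delta\sigma}{100B^2},\qquad\text{where }\rho/c_*\le\sigma/100 .$$

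*Second phase.* Suppose $t\le\sigma/10$ and $c\ge c_*$. If $p=0$, then $g=\|v\|$ and $0=w^*\cdot w'\ge\alpha(gc-\rho)>0$, which is impossible. So $t'>0$, and (4) gives

$$u'=\xi u-\zeta v,\qquad\xi=\frac{p^2+g(t+g)}{pL},\qquad\zeta=\frac{t+g}{pL}\ge0 .$$

Since $pL\le p^2+(t+g)^2/2$, we have $\xi\ge1+\zeta(g-t)/2$. Thus

$$c'\ge c+\tfrac12\zeta c\,H,\qquad H=g-t-2\rho/c .\tag{12}$$

There are two cases. Suppose first that $\sigma s\ge2(t+3\rho/c)$. By (9), both $H$ and $t+g$ are at least $\sigma s/2$. Using $pL\le2B^2$ and $s^2\ge1-c$, we get

$$c'\ge c+qc(1-c),\qquad q=\sigma^2/(16B^2).$$

Otherwise $s\le0.26$, so $c\ge3/4$. Put $f=t+4\rho\le\sigma/5$. Then $1-c\le s^2\le4f^2/\sigma^2$. If $H\ge0$, then $c'\ge c$. If $H<0$, then $|g|\le f$, so $p\ge\sigma/2$, $\zeta\le8f/\sigma^2$ and $H\ge-f$. In either event, (12) gives

$$1-c'\le8f^2/\sigma^2<1/2 .$$

Both cases preserve $c\ge c_*$, which completes the induction. In terms of $x_i=(1-c_i)/c_i$, they give

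$$x_{i+1}\le\max\{(1-q/2)\,x_i,\ 16(t_i+4\rho)^2/\sigma^2\}\qquad(i\ge\ell).$$

For $n\ge2\ell$, iterate this from $j=\lceil n/2\rceil$, where $x_j\le1/c_*$. We obtain

$$x_n\le\max\{e^{-qn/6}/c_*,\ 16(t_j+4\rho)^2/\sigma^2\}.$$

Once $n\ge(12/q)\log(1/c_*)$, the first term is at most $e^{-qn/12}\le12/(qn)$. The theorem now follows from (11) and $\|u_n-w^*\|^2\le2x_n$. □

**Proof of Theorem 4.** We hide a chain of random directions, in the manner of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016). As in the eigenvector bound of Simchowitz et al. (2018), the logarithm arises because correlation with the solution grows only geometrically. The additional difficulty here is to give *every* accessible direction a large gap without revealing $w^*$.

Put $\tau=3\sqrt{(\log k)/k}$ and $\eta=\epsilon(1+5\epsilon)$. Since $k^{-1/2}\le a<1$, the definitions give

$$N\le\epsilon^{-2}\log k,\qquad N+1\le k^{1/4},\qquad3\tau N\le\epsilon^2a .$$

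In particular, $\tau\le\epsilon^2/3$ and $\tau\sqrt{N+1}\le\epsilon a$.

*The instance.* Fix a finite subset $\Lambda$ of the unit ball, containing $0$, such that $\max_{\lambda\in\Lambda}u\cdot\lambda\ge1-\epsilon$ for every unit $u$. Let $z_0=e_1$, and let $z_1,\dots,z_{N+1}$ be a uniformly random orthonormal system in $z_0^\perp$. Define

$$A_j=a(1+\eta^2)^{(j-1)/2},\qquad a_0=a,\qquad a_j=\eta A_j\quad(1\le j\le N).$$

Then $A_j^2=\sum_{l<j}a_l^2$ for $1\le j\le N+1$, and $A_{N+1}^2\le a^2e^{\eta^2N}\le1$. Set

$$a_{N+1}=\sqrt{1-A_{N+1}^2},\qquad w^*=-\sum_{l=0}^{N+1}a_lz_l .$$

For $1\le j\le N$, let $r_j=\epsilon(1+2\epsilon)+3\tau(N-j)\le\epsilon(1+3\epsilon)$, and

$$V_j=\{z_j+r_j\lambda:\ \lambda\in\Lambda,\ |z_l\cdot\lambda|\le\tau\text{ for }j\le l\le N+1\}.$$

Let $V_*$ be the orthogonal projection of $\epsilon\Lambda$ onto $(w^*)^\perp$. The instance consists of $\mu_E=0$, $\mu^{(0)}=z_0$, and the points of $V_1,\dots,V_N,V_*$. All have norm at most $1+2\epsilon$. Every maximization below, including an RL call, breaks ties by taking the lexicographically largest point. RL calls therefore return vertices.

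For $v\in V_j$, splitting the sum defining $w^*$ at $l=j$ and applying Cauchy-Schwarz to each part gives

$$w^*\cdot v\le-a_j+r_j\big(A_j+\tau\sqrt{N+1}\big)\le-\eta A_j+\epsilon(1+3\epsilon)(1+\epsilon)A_j\le0 .$$

Also $w^*\cdot z_0=-a$. So the expert is optimal, with advantage $a\ge\Delta$. The convex hull of $V_*$ contains the disc of radius $\epsilon(1-\epsilon)$ in $(w^*)^\perp$. Hence $M$ has nonempty interior and $w^*$ is $(\epsilon/2)$-identifiable.

*An idealized run.* Fix the algorithm's random bits. We may assume that its queries are unit vectors, since a zero query has the same answer as $e_1$. Count its output as one more query, and pad to exactly $N$ queries $u_1,\dots,u_N$.

In the idealized run, query $i$ is answered as follows. For each $1\le j\le i$, let $\lambda_{ij}$ maximize $u_i\cdot\lambda$ over

$$\{\lambda\in\Lambda:\ |z_l\cdot\lambda|\le\tau\text{ for }j\le l<i\}.$$

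Return the best of $0$, $z_0$, and the points $z_j+r_j\lambda_{ij}$. This answer depends only on $z_0,\dots,z_i$. By induction, $u_i$ and all the $\lambda_{ij}$ depend only on $z_0,\dots,z_{i-1}$.

Let $\mathcal E$ be the event that, in this run,

$$|z_l\cdot u_i|\le\tau\quad\text{and}\quad|z_l\cdot\lambda_{ij}|\le\tau\qquad\text{whenever }1\le j\le i\le N\text{ and }i\le l\le N+1 .$$

Given $z_0,\dots,z_{i-1}$, each such $z_l$ is uniform on the unit sphere of a subspace of dimension $d\ge k/2$. For a fixed $x$ with $\|x\|\le1$, such a vector satisfies $P(|z_l\cdot x|>\tau)\le2e^{-d\tau^2/2}$ (Ball, 1997, Lemma 2.2). By the union bound, $\mathcal E$ fails with probability at most $2(N+1)^3k^{-9/4}\le1/k$.

*The two runs agree on $\mathcal E$.* For $j\le i$, the vector $\lambda_{ij}$ satisfies all the constraints defining $V_j$. It was best in a larger set, so $z_j+r_j\lambda_{ij}$ is the best point of $V_j$.

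The vector $\lambda_{ii}$ is best in all of $\Lambda$, so $h=u_i\cdot\lambda_{ii}\ge1-\epsilon$. The best point of $V_i$ has value at least $r_ih-\tau$. For $j>i$, every point of $V_j$ has value at most $r_jh+\tau$. This is strictly smaller, because $r_i-r_j\ge3\tau$ and $h\ge0.9$. Moreover,

$$r_ih-\tau\ge\epsilon(1+2\epsilon)(1-\epsilon)-\epsilon^2/3>\epsilon,\tag{13}$$

whereas points of $V_*$ have value at most $\epsilon$. Thus each idealized answer is the true answer, and by induction the runs coincide.

On $\mathcal E$, Eq. (13) shows that $G(u_i)>\epsilon$ for all $i\le N$, which proves (a). For (b), the output is some $u_i$ with $i-1\le N/2$. Then

$$|w^*\cdot u_i|\le A_i+\tau\sqrt{N+1}\le ae^{\eta^2N/4}+\epsilon a\le2\sqrt a .$$

This proves (b). □
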